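\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sK}{\mathsf{K}}

\title{\LARGE \bf Polynomial Complexity Certificates for Active-Set Methods in Linear Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active-set methods are widely used for the quadratic programs (QPs) of linear model predictive control (MPC), although their worst-case complexity on general QPs is exponential. Existing certification methods compute the worst case for one controller at a time, by enumeration, and do not reveal how it grows with the horizon. We prove that the growth is polynomial for the classical dual active-set method, for every plant with hard input bounds and soft state bounds and, more generally, whenever the constrained outputs are right invertible. The bound concerns exact termination and holds for all states, references and warm starts. For stable plants with such bounds and no terminal constraint it is linear in the horizon. Corresponding results hold for the primal method, with an additional dependence on the initial suboptimality for unstable plants with two-sided bounds. The results follow from a spectral property of active-set methods: a fixed number of arbitrarily small eigenvalues of the dual Hessian costs only a polynomial factor. Right invertibility cannot be dropped. For one stable second-order plant with two hard constraints per stage, the dual method needs $2^N+N-1$ iterations at horizon $N$.
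\end{abstract}

\section{INTRODUCTION}
A linear model predictive controller computes its input by solving a quadratic program (QP) whose linear term and right-hand side depend on the state and the references. The controller is thus described by a multi-parametric QP (mpQP). Under hard real-time requirements, the work of the solver must be bounded over all parameters.

For gradient methods \cite{richter,patrinos} and interior-point methods \cite{wu}, formulas bound the number of iterations needed to reach a given accuracy. Active-set methods \cite{nocedal,gi,daqp} return the exact solution and are often faster on embedded problems. However, they inherit the exponential examples of the simplex method \cite{km,disser}. Their complexity has therefore been certified by computation \cite{zeilinger,cimini,aa}. In particular, Arnstr\"om and Axehill \cite{aa} treat primal and dual methods in one framework and find the exact worst case by partitioning the parameter space. In their examples the worst case is at most twice the number of constraints, while a problem with twelve constraints can already produce more than $90\,000$ regions. Enumeration cannot tell whether the small iteration counts persist at longer horizons, or for which controllers they do.

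Some a priori bounds for pivoting methods are known. They require sign structure in the Hessian \cite{pang} or a favourable global condition measure \cite{kitahara,fkv}. The closest is due to Fujishige, Kitahara and V\'egh \cite{fkv}. They bound the iterations of the Lawson--Hanson algorithm \cite{lh} for nonnegative least squares by a polynomial in the dimensions, the norm and the circuit imbalance of the data matrix. For a nonsingular Hessian, their bound is at least the condition number times the squared dimension. For an unstable plant this condition number grows exponentially with the horizon.

The main contribution of this paper is a proof that the algorithms certified in \cite{aa}, without any modification, have polynomial complexity on a large class of MPC problems. Fix any plant with hard input bounds and soft state bounds, and let $N$ be the horizon.
\begin{itemize}
\item The dual method needs $N^{O(1)}$ iterations, also with a terminal polyhedron. For a stable plant without terminal constraint it needs $O(N)$ iterations. Both bounds are uniform over all parameters and starting points.
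\item With two-sided bounds and no terminal constraint, the primal method needs $O(N)$ iterations for a stable plant, and $N^{O(1)}$ if no pole lies outside the unit circle. For any plant it needs $(1+E_0)N^{O(1)}$ iterations, where $E_0$ is the initial suboptimality. If all bounds are one-sided, the factor $1+E_0$ disappears.
\end{itemize}
The polynomial bound for the dual method extends to all constraints that are right invertible in the sense of \cite{saberi}. An example shows that it can fail as soon as one input has to serve two hard-constrained outputs.

The difficulty is that the QPs in question can be exponentially ill-conditioned, and their duals can be singular. We show that the ill-conditioning is confined to a number $r$ of eigenvalues that does not depend on $N$, and we prove iteration bounds in which these eigenvalues do not appear. This resembles the behaviour of conjugate gradients \cite{axelsson}, but the reason is combinatorial. Each iterate can be labelled by at most $r$ constraints, in such a way that the outlying eigenvalues cancel when two iterates with the same label are compared.

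Section \ref{sec:prelim} states the algorithms, and Section \ref{sec:prop} derives the properties on which the analysis rests. The dual method is certified in Section \ref{sec:dual} and the primal method in Section \ref{sec:primal}, in both cases for general QPs. Section \ref{sec:mpc} applies the results to MPC and presents the exponential example.

\section{Preliminaries}\label{sec:prelim}
We consider the mpQP
\begin{equation}\label{eq:qp}
\begin{aligned}
&\underset{x}{\text{minimize}}&&J(x)=\tfrac12x^THx+f(\theta)^Tx\\
&\text{subject to}&&b^-(\theta)\le Ax\le b^+(\theta),
\end{aligned}
\end{equation}
where $H\succ0$, $A\in\mathbb{R}^{m\times n}$ and $b^-<b^+$. Bounds may be infinite. The $i$th entry of a vector is written $[\cdot]_i$, and $e_i$ is the $i$th unit vector. The \emph{width} of row $i$ is $w_i\triangleq[b^+-b^-]_i$. The row is \emph{two-sided} if $w_i<\infty$ and \emph{one-sided} otherwise. Norms without subscript are Euclidean, and $(t)_+\triangleq\max\{t,0\}$.

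The bounds are expressed in terms of the matrix
\begin{equation*}
M\triangleq AH^{-1}A^T,
\end{equation*}
which does not depend on $\theta$. We denote its eigenvalues by $\mu_0\le\dots\le\mu_{m-1}=L$ and, when $\mu_r>0$, define
\begin{equation*}
\kappa_r\triangleq\frac{L}{\mu_r},\qquad P_r\triangleq\sum_{j=0}^r\binom mj\le(m+1)^r.
\end{equation*}
Thus $\kappa_r$ is the condition number that remains when the $r$ smallest eigenvalues are discarded. Finally, $\hat z\triangleq-AH^{-1}f$ is the value of $Ax$ at the unconstrained minimizer.

\subsection{The active-set algorithms}
Algorithm \ref{alg:as} is the method of \cite{aa}, including its semi-definite extension. It minimizes a quadratic $\varphi(v)$ with Hessian $\Sigma\succeq0$ subject to constraints $a_i^Tv\le\beta_i$. The working set $\cW$ consists of linearly independent active constraints. If the columns of $Z$ form a basis of their null space, $Z^T\Sigma Z$ is the \emph{reduced Hessian}. The minimizer with the constraints in $\cW$ imposed as equalities is the \emph{constrained stationary point} (CSP). Its multipliers satisfy $\nabla\varphi+\sum_{i\in\cW}\lambda_ia_i=0$.

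\begin{algorithm}
\caption{Active-set method}\label{alg:as}
\begin{algorithmic}[1]
\Require feasible $v$, working set $\cW$ with $Z^T\Sigma Z\succ0$
\Loop
\If{$Z^T\Sigma Z$ is singular}
\State take a descent direction $p\in\operatorname{range}Z$ with $\Sigma p=0$
\If{no constraint blocks $p$} \Return unbounded\EndIf
\State move to the first blocking constraint, add it to $\cW$
\ElsIf{the CSP is infeasible}
\State move towards it until a constraint blocks
\State add that constraint to $\cW$
\Else
\State move to the CSP and compute $\lambda$
\If{$\lambda\ge0$} \Return $v$\EndIf
\State remove a constraint with smallest $\lambda_i$ from $\cW$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

An \emph{iteration} is one pass through the loop. Arithmetic is exact, ties are broken arbitrarily, and no nondegeneracy is assumed. A positive tolerance in the stopping test can only shorten the run.

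The \emph{primal method} is Algorithm \ref{alg:as} applied to \eqref{eq:qp}. The \emph{dual method} is Algorithm \ref{alg:as} applied to
\begin{equation}\label{eq:dual}
\underset{y^+,\,y^-\ge0}{\text{minimize}}\;\;\Phi=\tfrac12y^TMy-\hat z^Ty+(b^+)^Ty^+-(b^-)^Ty^-,
\end{equation}
where $y\triangleq y^+-y^-$ and variables belonging to infinite bounds are omitted. The associated primal point is $x=-H^{-1}(f+A^Ty)$, and the partial derivatives of $\Phi$ are the slacks $b^+-Ax$ and $Ax-b^-$. A removal therefore selects the most violated constraint of \eqref{eq:qp}. This is the Goldfarb--Idnani method \cite{gi}; see \cite{aa,daqp}. Problem \eqref{eq:dual} is unbounded exactly when \eqref{eq:qp} is infeasible. A \emph{cold start} has all dual variables in the working set.

\subsection{Counting iterations}
The feasible CSPs visited in a run are called \emph{stationary iterates} and are numbered $1,\dots,K+1$. \emph{Cycle} $k$ leads from stationary iterate $k$ to $k+1$. It consists of one removal, with multiplier $-g_k<0$, followed by zero or more additions. The decrease of the objective during the cycle is denoted by $\Delta_k$.

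There are at most $K+1$ removals. There are at most $K+m$ additions, since in both methods the sizes of two working sets with positive definite reduced Hessian differ by at most $m$. Hence
\begin{equation}\label{eq:iter}
\text{number of iterations}\le2K+m+2,
\end{equation}
and it suffices to bound $K$. In particular, the phase before the first removal, which causes the quadratic inequalities in \cite{aa}, needs no further analysis.

\section{Properties of the active-set algorithms}\label{sec:prop}
The number $g_k$ controls two quantities. It bounds the decrease in cycle $k$ from below, and it bounds all remaining decrease from above.

\subsection{Decrease during a cycle}
A cycle may contain many short steps. Their total effect can be computed because all search directions are generated by the normal of the removed constraint. This is the observation of \cite[Sec.~III]{aa}, and its dual counterpart goes back to \cite{gi}.

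\begin{lemma}\label{lem:cycle}
For the dual method, $\Delta_k\ge g_k^2/(2L)$. For the primal method with $M\succ0$ and $w\triangleq\min_iw_i$,
\begin{align}
\Delta_k&\ge\tfrac12\min\{\mu_0g_k^2,\;wg_k\},\label{eq:dec}\\
\Delta_k&\ge\tfrac12\|x_{k+1}-x_k\|_H^2.\label{eq:move}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $a$ be the normal of the removed constraint and let $g=g_k$. After the removal,
\begin{equation}\label{eq:inv}
Z^T\nabla\varphi=\gamma Z^Ta
\end{equation}
holds with $\gamma=g$. Adding a constraint preserves \eqref{eq:inv}.

If the removal makes the reduced Hessian singular, its kernel is one-dimensional, and the descent direction $p$ satisfies $a^Tp<0$. The step along $p$ leaves $\nabla\varphi$ unchanged and does not increase $\varphi$. Adding the blocking constraint restores positive definiteness for the rest of the cycle.

Every other step has direction $-\gamma H^*a$, where $H^*\triangleq Z(Z^T\Sigma Z)^{-1}Z^T$. A step of length $\alpha$ replaces $\gamma$ in \eqref{eq:inv} by $(1-\alpha)\gamma$, and the cycle ends at $\gamma=0$. These steps form a path parametrized by $\gamma\in[0,g]$, with $dv/d\gamma=H^*a$. Put
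\begin{equation}\label{eq:h}
h(\gamma)\triangleq a^TH^*a=\max_{p\in\operatorname{range}Z}\;(2a^Tp-p^T\Sigma p).
\end{equation}
Then $d\varphi/d\gamma=\gamma h$, so
\begin{equation*}
\Delta_k\ge\int_0^g\gamma h(\gamma)\,d\gamma.
\end{equation*}
No search direction increases $a^Tv$, so the removed constraint is not added back during the cycle.

For the dual method, $a$ is a negative unit vector and stays in $\operatorname{range}Z$, and $a^T\Sigma a\le L$. Taking $p=a/L$ in \eqref{eq:h} gives $h\ge1/L$, which proves the first claim.

For the primal method, the final slack of the removed constraint is $s=\int_0^gh\,d\gamma$. The working set grows as $\gamma$ decreases, so $h$ is nondecreasing in $\gamma$ by \eqref{eq:h}. Chebyshev's integral inequality gives $\Delta_k\ge gs/2$. Since $\|H^*a\|_H^2=h$,
\begin{equation*}
\|x_{k+1}-x_k\|_H\le\int_0^g\sqrt h\,d\gamma\le\sqrt{gs},
\end{equation*}
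which proves \eqref{eq:move}. Let $l$ be the row of the removed constraint. If its opposite bound is added during the cycle, then $s=w_l$ and \eqref{eq:dec} follows. Otherwise $p=\pm\mu_0H^{-1}A^TM^{-1}e_l$ is admissible in \eqref{eq:h} throughout the cycle. It satisfies $Ap=\pm\mu_0e_l$ and $p^THp\le\mu_0$, so $h\ge\mu_0$, and \eqref{eq:dec} follows again.
\end{IEEEproof}

In both cases every cycle strictly decreases the objective, so $K$ is finite.

\subsection{Remaining decrease}
For the dual method, let $\cI_k$ be the set of rows whose dual variables all lie in the working set at stationary iterate $k$. Then $y_k$ vanishes on $\cI_k$.

\begin{lemma}\label{lem:rem}
For the dual method, $k<j$ and $d=y_j-y_k$,
\begin{equation*}
\Phi_k-\Phi_j+\tfrac12d^TMd\le g_k\sum_{i\in\cI_k}|[y_j]_i|.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
With $v=(y^+,y^-)$, the left-hand side is $-\nabla\Phi_k^T(v_j-v_k)=-\nabla\Phi_k^Tv_j$. For a row outside $\cI_k$, one partial derivative is zero and the other, if present, equals $w_i>0$. For a row in $\cI_k$, the partial derivatives are at least $-g_k$. Finally, $[y_j^++y_j^-]_i=|[y_j]_i|$, because the reduced Hessian would be singular if both variables of a row were outside the working set.
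\end{IEEEproof}

For the primal method with $M\succ0$, put $G\triangleq M^{-1}$ and $z_k\triangleq Ax_k$. Let $\cS_k$ be the set of \emph{free} rows, those with no bound in the working set. At a stationary iterate, $Hx_k+f=A^Tq_k$ for a vector $q_k$ that vanishes on $\cS_k$. Its other entries are the multipliers, with the sign reversed for upper bounds. Eliminating $x_k$ gives
\begin{gather*}
q_k=G(z_k-\hat z),\qquad J(x_k)=\text{const}+\tfrac12\|z_k-\hat z\|_G^2,\\
\|x_j-x_k\|_H=\|z_j-z_k\|_G.
\end{gather*}
Let $z^*\triangleq z_{K+1}$, and let $E_k\triangleq J(x_k)-J(x_{K+1})$ be the optimality gap. For $k<j$ and $d=z_j-z_k$, it follows that
\begin{gather}
E_k-E_j+\tfrac12d^TGd=-q_k^Td,\label{eq:gap}\\
[q_k]_i[d]_i\ge-g_k|[d]_i|\quad\text{for all }i.\label{eq:sign}
\end{gather}
Equality holds in \eqref{eq:sign} for the row removed in cycle $k$.

\subsection{Two counting tools}
The next lemma turns the two bounds involving $g_k$ into finite termination. It is a continuous version of grouping coefficients by magnitude, an idea used by Zhang \cite{zhang} for orthogonal matching pursuit.

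\begin{lemma}\label{lem:count}
Let $\alpha,\beta,c_1,\dots,c_p,g_1,\dots,g_\ell$ be positive. Suppose that $\eta_1,\dots,\eta_{\ell+1}\ge0$ satisfy, for all $k\le\ell$,
\begin{equation*}
\eta_k-\eta_{k+1}\ge\frac{g_k^2}{2\alpha},\qquad\eta_k\le\sum_{i=1}^p\Big(g_kc_i-\frac{c_i^2}{2\beta}\Big)_+.
\end{equation*}
Then $\ell\le4\alpha\beta p$.
\end{lemma}
\begin{IEEEproof}
For $t>0$, apply the second hypothesis at the first $k$ with $g_k\le t$, if there is one. Together with the first hypothesis, this gives
\begin{equation*}
\sum_{k:\,g_k\le t}\frac{g_k^2}{2\alpha}\le\sum_{i=1}^p\Big(tc_i-\frac{c_i^2}{2\beta}\Big)_+.
\end{equation*}
Multiply by $t^{-3}$ and integrate over $t>0$. Each $k$ contributes $1/(4\alpha)$ on the left, and each $i$ contributes $\beta$ on the right.
\end{IEEEproof}

The labels will be provided by the classical maximum-volume principle; see, e.g., \cite{knuth}.

\begin{lemma}\label{lem:vol}
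Let $U\in\mathbb{R}^{m\times r}$ have rows $U_i$, and let $\cS$ be a set of row indices. There is a subset $\cB\subseteq\cS$ with $|\cB|\le r$ such that, for every $i\in\cS$,
\begin{equation*}
U_i=\sum_{b\in\cB}\tau_{ib}U_b\quad\text{with }|\tau_{ib}|\le1.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Among the rows in $\cS$, choose a basis of their span with maximal volume. Replacing $U_b$ by $U_i$ multiplies the volume by $|\tau_{ib}|$.
\end{IEEEproof}

\section{CERTIFICATION OF THE DUAL METHOD}\label{sec:dual}
We now bound the length of a run without reference to the $r$ smallest eigenvalues of $M$, which may be zero.

\begin{theorem}\label{thm:dual}
Suppose that $\mu_r>0$. For every $\theta$ and every starting point, the dual method solves \eqref{eq:qp} or detects infeasibility with
\begin{equation*}
K+1\le P_r\big(1+4m(1+rm)\kappa_r\big).
\end{equation*}
If $M\succ0$, then $K\le4\kappa_0m^*$, where $m^*\le m$ is the number of nonzero optimal multipliers.
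\end{theorem}
\begin{IEEEproof}
Let the columns of $U$ be orthonormal eigenvectors of $M$ for $\mu_0,\dots,\mu_{r-1}$. Label stationary iterate $k$ by a set $\cB_k\subseteq\cI_k$ from Lemma \ref{lem:vol}. There are at most $P_r$ labels.

Fix a label $\cB$ that occurs. Let $j$ be the last stationary iterate with this label, and let $k$ be an earlier one. Both $y_k$ and $y_j$ vanish on $\cB$, and hence so does $d=y_j-y_k$. Write $d=U\zeta+p$ with $U^Tp=0$, so that $d^TMd\ge\mu_r\|p\|^2$. For $b\in\cB$ we have $U_b\zeta=-[p]_b$. Therefore
\begin{equation*}
[d]_i=[p]_i-\sum_{b\in\cB}\tau_{ib}[p]_b,\qquad i\in\cI_k\setminus\cB.
\end{equation*}
The matrix $[\,I\;\;{-\tau}\,]$ of this linear map has squared spectral norm at most $1+rm$. Since $d$ agrees with $y_j$ on $\cI_k$,
\begin{equation*}
\sum_{i\in\cI_k}[y_j]_i^2\le\beta\,d^TMd,\qquad\beta\triangleq\frac{1+rm}{\mu_r}.
\end{equation*}
Lemma \ref{lem:rem} now yields
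\begin{equation*}
\Phi_k-\Phi_j\le\sum_{i=1}^m\Big(g_k|[y_j]_i|-\frac{[y_j]_i^2}{2\beta}\Big)_+.
\end{equation*}
By Lemma \ref{lem:cycle}, $\Phi$ decreases by at least $g_k^2/(2L)$ between $k$ and the next stationary iterate with label $\cB$. Apply Lemma \ref{lem:count} to the iterates with this label, with $\alpha=L$, $\eta=\Phi-\Phi_j$ and the nonzero $|[y_j]_i|$ as the $c_i$. It shows that at most $4L\beta m$ of them precede $j$. Summing over the labels proves the first claim.

If $M\succ0$, then \eqref{eq:qp} is feasible and we may take $r=0$. There is then one label, $y_j$ is optimal, and Lemma \ref{lem:count} applies with $m^*$ terms.
\end{IEEEproof}

\begin{remark}\label{rem:opt}
From a cold start, at least $m^*$ cycles are necessary, since a cycle activates only one constraint. When $M\succ0$, choosing the most violated constraint is thus within a factor $4\kappa_0$ of the best possible selection rule, for each individual $\theta$.
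\end{remark}

\section{Extension to the primal method}\label{sec:primal}
In this section $M\succ0$ and $w=\min_iw_i$. Multiplying $J$ by $L$ replaces $M$ by $M/L$ and does not change the iterates. In the lemmas and proofs we therefore assume $L=1$, so that $G\succeq I$. Optimality of $z^*$ and \eqref{eq:gap}--\eqref{eq:sign} then give
\begin{gather}
\|z_k-z^*\|^2\le2E_k,\label{eq:prox}\\
E_k\le\sum_{c}\Big(g_kc-\frac{c^2}2\Big)_+,\qquad E_k\le\frac m2g_k^2.\label{eq:env}
\end{gather}
Here $c$ runs through the list of positive distances from the entries of $z^*$ to their finite bounds. We call these at most $2m$ numbers the \emph{optimal slacks}.

\subsection{The well-conditioned case}
With two-sided rows, a cycle can be cut short because the released row reaches its opposite bound. Such cycles need a separate count.

\begin{theorem}\label{thm:primal0}
For every $\theta$ and every feasible start, the primal method has $K\le4\kappa_0m$ if all rows are one-sided. If all rows are two-sided and $\omega\triangleq\max_iw_i/w$, then $K\le(8\kappa_0+9\omega^2)m$.
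\end{theorem}
\begin{IEEEproof}
Write $\kappa=\kappa_0=1/\mu_0$. By \eqref{eq:dec}, the cycles with $g_k\le\kappa w$ satisfy $\Delta_k\ge g_k^2/(2\kappa)$. By \eqref{eq:env} and Lemma \ref{lem:count}, their number is at most $4\kappa$ times the number of optimal slacks. This settles the one-sided case, where $w=\infty$.

In the two-sided case, let $K'$ be the number of cycles with $g_k>\kappa w$. Each has $\Delta_k\ge wg_k/2$. Let $q^*=q_{K+1}$ and $d=z_k-z^*$. By optimality,
\begin{equation*}
E_k=\sum_i|[q^*]_i|\,|[d]_i|+\tfrac12d^TGd.
\end{equation*}
If $[d]_i\ne0$, then \eqref{eq:sign} and $q^*=q_k-Gd$ give $|[q^*]_i|\le g_k+|[Gd]_i|$. The terms with $|[q^*]_i|>2g_k$ therefore sum to at most $2\|Gd\|\|d\|$. Since $|[d]_i|\le\omega w$, we obtain $E_k\le\Psi(g_k)$ for the nondecreasing function
\begin{equation*}
\Psi(t)\triangleq\omega w\sum_{i:\,|[q^*]_i|\le2t}|[q^*]_i|+\tfrac52\kappa m\omega^2w^2.
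\end{equation*}
As in Lemma \ref{lem:count}, $\sum_{k:\,\kappa w<g_k\le t}wg_k/2\le\Psi(t)$. Multiply by $t^{-2}$ and integrate over $t>\kappa w$. The result is $K'w/2\le2m\omega w+\frac52m\omega^2w$, so $K'\le9m\omega^2$.
\end{IEEEproof}

\subsection{Outlying eigenvalues}
Small eigenvalues of $M$ are large eigenvalues of $G$. They allow cycles in which $g_k$ is large but the decrease is negligible, so the preceding argument fails. We show instead that such cycles cannot follow each other for long.

Fix $1\le r<m$ and let $\kappa=\kappa_r$. Capping the eigenvalues of $G$ at $\kappa$ gives
\begin{equation*}
G=G_0+UU^T,\qquad I\preceq G_0\preceq\kappa I,\qquad U\in\mathbb{R}^{m\times r}.
\end{equation*}
Label stationary iterate $k$ by a set $\cB_k\subseteq\cS_k$ from Lemma \ref{lem:vol}. Call two stationary iterates \emph{compatible} if no row has its lower bound in one working set and its upper bound in the other. We use the constants
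\begin{gather*}
\Gamma\triangleq\kappa m\sqrt{r+1},\quad T\triangleq P_r^2,\quad\rho\triangleq\Gamma\sqrt T,\quad\chi\triangleq2\rho\sqrt m,\\
\varepsilon\triangleq\big(4T(r+1)^2\kappa^2\rho^2\chi^{2r}\big)^{-1}.
\end{gather*}

When a label recurs, the decrease since its earlier occurrence is visible in a row that has been released.

\begin{lemma}\label{lem:label}
If $k<j$ are compatible and $\cB_k=\cB_j$, then some $i\in\cS_j\setminus\cS_k$ satisfies $E_k-E_j\le\frac12\Gamma^2[z_j-z_k]_i^2$.
\end{lemma}
\begin{IEEEproof}
Let $d=z_j-z_k$. The vector $Gd=q_j-q_k$ vanishes on $\cB_j$. For $i\in\cS_j\setminus\cS_k$, the coefficients from Lemma \ref{lem:vol} give
\begin{align*}
-[q_k]_i&=[Gd]_i-\sum_{b\in\cB_j}\tau_{ib}[Gd]_b\\
&=[G_0d]_i-\sum_{b\in\cB_j}\tau_{ib}[G_0d]_b.
\end{align*}
Hence $|[q_k]_i|\le\kappa\sqrt{r+1}\,\|d\|$. By compatibility, only these rows contribute to $q_k^Td$. There is at least one of them, by \eqref{eq:gap} and $E_k>E_j$. If $X$ is the largest $|[d]_i|$ among them, \eqref{eq:gap} gives $E_k-E_j\le\Gamma X\|d\|-\frac12\|d\|^2\le\frac12\Gamma^2X^2$.
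\end{IEEEproof}

The next lemma is the core of the argument. While progress is slow, at most $r$ rows can carry such a record at the same time, and these rows, together with the label, identify the iterate.

\begin{lemma}\label{lem:block}
Consider a block of $T+1$ consecutive, pairwise compatible stationary iterates with indices at most $K$. Let $D$ be the decrease from its first to its last iterate. Then $D>\varepsilon g_k^2$ for some $k$ in the block.
\end{lemma}
\begin{IEEEproof}
Suppose that $D\le\varepsilon g_k^2$ throughout the block. By \eqref{eq:move} and the Cauchy--Schwarz inequality, indices $k<j$ in the block satisfy
\begin{equation}\label{eq:diam}
\|z_j-z_k\|^2\le2T(E_k-E_j).
\end{equation}
Fix $j$ in the block. Consider the rows $i\in\cS_j$ that were not free at some earlier index of the block, and let $t(i)$ be the last such index. Row $i$ is the row removed in cycle $t(i)$, so the $t(i)$ are distinct. Let $\cZ_j$ consist of those of these rows for which
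\begin{equation}\label{eq:sig}
E_{t(i)}-E_j\le\tfrac12\Gamma^2[z_j-z_{t(i)}]_i^2.
\end{equation}

\emph{Step 1: the pairs $(\cB_j,\cZ_j)$ are distinct.} Let $k<j$ lie in the block and have the same label. Take $i\in\cS_j\setminus\cS_k$ from Lemma \ref{lem:label}. Then $t(i)\ge k$, and $[z_{t(i)}]_i=[z_k]_i$ by compatibility. Thus \eqref{eq:sig} holds and $i\in\cZ_j$. On the other hand $i\notin\cZ_k$, since $\cZ_k\subseteq\cS_k$.

\emph{Step 2: $|\cZ_j|\le r$.} Suppose that $\cZ_j$ contains rows $i_0,\dots,i_r$, ordered so that $t_a\triangleq t(i_a)$ is increasing. Put $d_a\triangleq z_j-z_{t_a}$ and $\delta_a\triangleq[d_a]_{i_a}$. By \eqref{eq:diam} and \eqref{eq:sig}, $\delta_a\ne0$ and $\|d_a\|\le\rho|\delta_a|$. Define the $(r+1)\times(r+1)$ matrix
\begin{equation*}
\Omega_{ab}\triangleq\frac{[q_{t_a}]_{i_b}\,\delta_b}{g_{t_a}|\delta_a|}.
\end{equation*}
We show that $\Omega$ is both far from singular and close to a matrix of rank at most $r$.

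For $b<a$, row $i_b$ is free at index $t_a$, so $\Omega_{ab}=0$. The equality case of \eqref{eq:sign} gives $\Omega_{aa}=-1$. Whenever $\Omega_{ab}\ne0$, row $i_b$ is not free at $t_a$, and compatibility gives $\delta_b=[d_a]_{i_b}$. By \eqref{eq:gap} we have $q_{t_a}^Td_a\le0$, and so, by \eqref{eq:sign},
\begin{equation*}
\sum_i\big|[q_{t_a}]_i[d_a]_i\big|\le2g_{t_a}\|d_a\|_1\le\chi\,g_{t_a}|\delta_a|.
\end{equation*}
Thus $I+\Omega$ is strictly upper triangular with absolute row sums at most $\chi-1$. Its finite Neumann series gives
\begin{equation}\label{eq:invbound}
\|\Omega^{-1}\|_\infty\le\sum_{p=0}^r(\chi-1)^p\le\chi^r.
\end{equation}

Next, $q_j$ vanishes on $\cZ_j$, so
\begin{equation*}
[q_{t_a}]_{i_b}=-U_{i_b}U^Td_a-[G_0d_a]_{i_b}.
\end{equation*}
This splits $\Omega$ as $\Omega'+\Omega''$ with $\operatorname{rank}\Omega'\le r$ and $|\Omega''_{ab}|\le\kappa\rho|\delta_b|/g_{t_a}$. By \eqref{eq:diam} and our supposition, $|\delta_b|\le\sqrt{2TD}\le\sqrt{2T\varepsilon}\,g_{t_a}$. Hence
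\begin{equation*}
\|\Omega''\|_\infty\le(r+1)\kappa\rho\sqrt{2T\varepsilon}=\chi^{-r}/\sqrt2.
\end{equation*}
By \eqref{eq:invbound}, $\Omega'=\Omega-\Omega''$ is invertible, which contradicts its rank.

The two steps give $T+1$ distinct pairs of sets of size at most $r$. There are only $P_r^2=T$ such pairs.
\end{IEEEproof}

\begin{theorem}\label{thm:primal}
Let $M\succ0$ and $1\le r<m$, and let $E_0$ be the optimality gap of the feasible starting point. The primal method satisfies
\begin{equation*}
K\le\Big(1+\frac{LE_0}{w^2}\Big)(2m\kappa_r)^{Cr^2}
\end{equation*}
for an absolute constant $C$. If all rows are one-sided, the first factor equals one.
\end{theorem}
\begin{IEEEproof}
Split $1,\dots,K$ into blocks of $T+1$ consecutive indices and a shorter remainder. Let $E$ be the gap at the end of a block and $D$ the decrease within it. The estimate \eqref{eq:diam} does not use compatibility, so a block containing an incompatible pair has $D\ge w^2/(2T)$. Every other block has
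\begin{equation}\label{eq:geo}
D\ge2\varepsilon E/m,
\end{equation}
by Lemma \ref{lem:block} and \eqref{eq:env}. A block with $E\ge w^2/8$ therefore has $D\ge\varepsilon w^2/(4m)$. There are at most $4mE_0/(\varepsilon w^2)$ such blocks.

Call an index $k\le K$ \emph{late} if $E_k<w^2/8$. All but at most one of the remaining blocks consist of late indices. By \eqref{eq:prox}, late iterates are pairwise compatible. We claim that their gaps lie in a union of at most $P_r+2m$ intervals $[a,16\Gamma^2a]$ with $a>0$.

Let $k$ be late, and let $j\le K$ be the last index with the same label. If $E_k\le16\Gamma^2E_j$, use the interval starting at $E_j>0$; there is one such interval per label. Otherwise take $i\notin\cS_k$ from Lemma \ref{lem:label}. By \eqref{eq:prox}, the number $c=|[z^*-z_k]_i|$ satisfies
\begin{equation*}
\sqrt{2E_k}\ge c\ge\frac{\sqrt{2(E_k-E_j)}}{\Gamma}-\sqrt{2E_j}\ge\frac{\sqrt{2E_k}}{2\Gamma}.
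\end{equation*}
So $c$ is an optimal slack and $E_k\in[c^2/2,2\Gamma^2c^2]$, which proves the claim.

By \eqref{eq:geo}, the final gaps of successive late blocks decrease by a factor of at least $1+2\varepsilon/m$. Each interval thus contains at most $1+(m/\varepsilon)\ln(16\Gamma^2)$ of them. Altogether,
\begin{equation*}
\frac K{T+1}\le2+\frac{4mE_0}{\varepsilon w^2}+(P_r+2m)\Big(1+\frac m\varepsilon\ln(16\Gamma^2)\Big).
\end{equation*}
Each of $\Gamma,T,\rho,\chi$ is at most $(2m\kappa)^{O(r)}$, so $1/\varepsilon\le(2m\kappa)^{O(r^2)}$. Undoing the normalization replaces $E_0$ by $LE_0$.
\end{IEEEproof}

\section{APPLICATION TO LINEAR MPC}\label{sec:mpc}
Consider a plant with $n_\xi$ states and $n_z$ constrained outputs,
\begin{equation*}
\xi_{t+1}=\sA\xi_t+\sB u_t,\qquad z^-\le z_t\triangleq\sC\xi_t+\sD u_t\le z^+,
\end{equation*}
for $t=0,\dots,N-1$, where the subscript now denotes time. There may also be $m_f\ge0$ linear constraints on $\xi_N$. The cost is
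\begin{equation*}
\tfrac12\|\xi_N-\bar\xi_N\|_{Q_f}^2+\tfrac12\sum_{t=0}^{N-1}\big(\|\xi_t-\bar\xi_t\|_Q^2+\|u_t-\bar u_t\|_R^2\big),
\end{equation*}
under the standard assumptions that $R\succ0$, $Q,Q_f\succeq0$ and $(Q,\sA)$ is detectable. The parameter $\theta$ contains $\xi_0$ and the references $\bar\xi_t,\bar u_t$, and is unrestricted. Eliminating the states gives \eqref{eq:qp} with $x=(u_0,\dots,u_{N-1})$ and $m=n_zN+m_f$. The plant, weights and constraints are fixed. Implied constants depend on them, but not on $N$ or $\theta$.

The constraints are \emph{right invertible} \cite{saberi} if
\begin{equation*}
\Pi(s)\triangleq\begin{pmatrix}sI-\sA&-\sB\\\sC&\sD\end{pmatrix}
\end{equation*}
has full row rank for some $s$. Equivalently, the transfer matrix from $u$ to $z$ has full normal row rank.

This holds in particular if $\sD$ has full row rank. In that case, fix $\sK$ with $\sC+\sD\sK=0$. Let $n_+$ be the number of eigenvalues of $\sA+\sB\sK$ of modulus greater than one, counted with multiplicity. Let $\nu$ be the size of its largest Jordan block on the unit circle, with $\nu=0$ if there is none.

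\subsection{Polynomial bounds in the horizon}
We first show that the number of outlying eigenvalues does not grow with $N$. The second part of the proof uses the familiar device of running unstable modes backwards in time; see, e.g., \cite{goodwin}.

\begin{lemma}\label{lem:spec}
If the constraints are right invertible, then $\kappa_r=O(N^{2n_\xi})$ for $r=n_z(n_\xi+1)+m_f$. If $\sD$ has full row rank, then $\kappa_r=O(N^{2\nu})$ for $r=n_++m_f$.
\end{lemma}
\begin{IEEEproof}
For $\theta=0$, the cost of an input sequence $x$ is $\frac12x^THx$ and its constrained signals are $Ax$. Choose $\mathsf L$ such that $\sA-\mathsf LQ$ is Schur stable. Writing
\begin{equation*}
\xi_{t+1}=(\sA-\mathsf LQ)\xi_t+\mathsf LQ\xi_t+\sB u_t
\end{equation*}
shows that $\sum_{t\le N}\|\xi_t\|^2=O(x^THx)$. Hence $\|Ax\|^2=O(x^THx)$, that is, $L=O(1)$.

Suppose that every $z$ in a subspace of codimension at most $r$ can be written as $Ax$ with $x^THx\le\beta\|z\|^2$. On this subspace,
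\begin{equation*}
\|z\|^4=(z^TAx)^2\le(z^TMz)(x^THx)\le\beta\|z\|^2z^TMz.
\end{equation*}
The Courant--Fischer theorem then gives $\mu_r\ge1/\beta$. It remains to construct such subspaces.

In the right invertible case, choose a maximal square submatrix of $\Pi(s)$ with determinant $\delta(s)\not\equiv0$. Its adjugate provides polynomial matrices $X(s)$ and $V(s)$ such that
\begin{equation*}
\Pi(s)\begin{pmatrix}X(s)\\V(s)\end{pmatrix}=\begin{pmatrix}0\\\delta(s)I\end{pmatrix},
\end{equation*}
and $X$, $V$ and $\delta$ have degree at most $n_\xi$. Let $s$ act as the forward shift on two-sided sequences. Let $v$ be any $\mathbb{R}^{n_z}$-valued sequence supported on $\{n_\xi+1,\dots,N-1\}$. Then $\xi=X(s)v$ and $u=V(s)v$ form a trajectory supported on $\{1,\dots,N-1\}$. Its cost is $O(\|v\|^2)$ and its output is $z=\delta(s)v$.

For a sequence $v'$ supported on $N$ consecutive points, $\|(s-\zeta)v'\|\ge|1-|\zeta||\,\|v'\|$. If $|\zeta|=1$, then $\|(s-\zeta)v'\|\ge\|v'\|/N$, because each entry of $v'$ is a sum of at most $N$ entries of $(s-\zeta)v'$ with unimodular coefficients. Factoring $\delta$ gives $\|v\|=O(N^{n_\xi})\|z\|$. The vectors $Ax$ obtained in this way thus form a subspace of the stated codimension, with $\beta=O(N^{2n_\xi})$.

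If $\sD$ has full row rank, any output sequence $z$ is produced by $u_t=\sK\xi_t+\sD^\dagger z_t$, which gives
\begin{equation*}
\xi_{t+1}=(\sA+\sB\sK)\xi_t+\sB\sD^\dagger z_t.
\end{equation*}
Require the component of $\xi_N$ in the strictly unstable subspace to vanish, and the terminal entries of the vector in $\mathbb{R}^m$ to equal those produced by $\xi_N$. These are $n_++m_f$ linear conditions. The unstable component, run backwards from time $N$, has norm $O(\|z\|)$. The other component is a convolution of $z$ with a kernel whose $\ell_1$-norm over the horizon is $O(N^\nu)$. Hence $\beta=O(N^{2\nu})$.
\end{IEEEproof}

\begin{theorem}\label{thm:mpc}
The following bounds on the number of iterations hold uniformly over all $\theta$ and all starting points.
\begin{enumerate}
\item If the constraints are right invertible, the dual method needs $N^{O(1)}$ iterations.
\item If $\sD$ has full row rank, the dual method needs $O(N^{n_++m_f+2\nu+2})$ iterations, and $O(N^{2\nu+1})$ if $n_+=m_f=0$.
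\item If $\sD$ has full row rank and $m_f=0$, the primal method needs $(1+E_0/w^2)N^{O(1)}$ iterations. If also $n_+=0$, and the rows are all two-sided or all one-sided, it needs $O(N^{2\nu+1})$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Insert Lemma \ref{lem:spec} and $m=O(N)$ into Theorems \ref{thm:dual}--\ref{thm:primal}, and use \eqref{eq:iter}. In part 3, $A$ is block triangular with diagonal blocks $\sD$, so $M\succ0$. Theorem \ref{thm:primal} is applied with $r=\max\{n_+,1\}$ and $L=O(1)$.
\end{IEEEproof}

The common formulation with hard input bounds and soft state bounds satisfies these assumptions for every plant. Here \emph{soft} means that each constraint at each time has its own quadratically penalized slack.

\begin{corollary}\label{cor:soft}
With hard input bounds and soft state bounds, $\sD$ has full row rank and $n_+,\nu$ can be read from $\sA$. The dual method is therefore polynomial for every plant. For a Schur stable plant without terminal constraint it needs $O(N)$ iterations. So does the primal method if the bounds are two-sided.
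\end{corollary}
\begin{IEEEproof}
Regard the slacks $\sigma_t$ as inputs that do not act on the state, so that $z_t=(u_t,\sC_x\xi_t+\sigma_t)$. Then $\sD=I$. The feedback $\sK$ sets $u_t=0$ and $\sigma_t=-\sC_x\xi_t$, which leaves $\sA$ unchanged.
\end{IEEEproof}

The order $N$ is optimal by Remark \ref{rem:opt}, since suitable input references make a bound active, with nonzero multiplier, at every time.

\subsection{An exponential example}
Without right invertibility, stability and a small state dimension do not help. The following controller is a time-invariant form of the dual of the Klee--Minty cube \cite{km}. It has one input, no references and no terminal constraint, and is given by
\begin{equation}\label{eq:ex}
\begin{gathered}
\xi_{t+1}=\begin{pmatrix}0&0\\0&1/8\end{pmatrix}\xi_t+\begin{pmatrix}1\\0\end{pmatrix}u_t,\qquad u_t\pm2[\xi_t]_1\ge0,\\
R=1,\qquad Q=Q_f=\begin{pmatrix}1&2\\2&5\end{pmatrix}.
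\end{gathered}
\end{equation}

\begin{theorem}\label{thm:exp}
For \eqref{eq:ex} with $N\ge2$ and $\xi_0=(32^{-N},8)$, the cold-started dual method performs exactly $2^N+N-1$ iterations.
\end{theorem}
\begin{IEEEproof}
Put $v_t=[\xi_t]_1$ and $c_t=[\xi_t]_2=8^{1-t}$. The variables are $v_t=u_{t-1}$ for $t=1,\dots,N$, while $v_0=32^{-N}$ is fixed. Up to a positive factor and a constant, the cost is $\frac12\sum_{t=1}^N(v_t+c_t)^2$. Denote the constraint $v_t\ge2\sigma v_{t-1}$ by $(t,\sigma)$, where $\sigma=\pm1$. If at most one constraint $(t,\sigma_t)$ is active for each $t$, stationarity reads
\begin{equation}\label{eq:rec}
y_t=v_t+c_t+2\sigma_{t+1}y_{t+1},
\end{equation}
where absent multipliers are zero.

\emph{Vertices.} Every sign vector $\sigma$ defines a point with $|v_t|=2^tv_0\le c_t/8$. For any point with $|v_t|\le c_t/8$ and any signs, backward induction in \eqref{eq:rec} gives
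\begin{equation}\label{eq:pos}
|y_t-c_t|\le c_t/8+3c_{t+1}=c_t/2.
\end{equation}
All these multipliers are therefore positive.

\emph{The first $N$ cycles.} At the cold start $v_t=-c_t$, and the most violated constraint is $(2,-)$. Suppose that $(2,-),(3,+),\dots,(k,+)$ are active, where $k\ge2$. The corresponding minimizer has $v_1=-a$, $v_t=2^{t-1}a$ for $2\le t\le k$, and $v_t=-c_t$ for $t>k$, with
\begin{equation*}
a=\frac{3}{4^k-1}\Big(1-\sum_{t=2}^k4^{1-t}\Big)>2\cdot4^{-k}.
\end{equation*}
Its multipliers are positive by \eqref{eq:rec}, so it is reached without blocking. If $k<N$, then $(k+1,+)$ is violated by more than $2^ka$, and by more than $(k+1,-)$. The other violations are at most $a+2v_0<2a$ for $t=1$, nonpositive for $2\le t\le k$, and at most $3\cdot8^{-k}<2^ka$ for $t\ge k+2$. Thus $(k+1,+)$ is selected. If $k=N$, then $(1,+)$ is selected. By \eqref{eq:pos}, the method arrives after $N$ cycles at the vertex $\sigma=(+,-,+,\dots,+)$. There $v_1>0$ and $v_2,\dots,v_N<0$.

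\emph{The remaining cycles.} At a vertex, $(t,-\sigma_t)$ is violated exactly when $v_t<0$, and then by $2^{t+1}v_0$. The largest such $t$ is selected. The $N+1$ active rows have rank $N$, so a singular step follows. It moves along the line of multipliers on these rows that satisfy stationarity at the current $v$. This line contains the solutions of \eqref{eq:rec} for $\sigma$ and for $\sigma$ with $\sigma_t$ reversed, and both are positive by \eqref{eq:pos}. Hence the step drops $(t,\sigma_t)$, and the neighbouring vertex is then accepted. The signs of $v_t,\dots,v_N$ are thereby reversed.

Read the indicators of $v_1<0,\dots,v_N<0$ as a binary number, with $t=N$ least significant. It starts at $2^{N-1}-1$, decreases by one in each cycle, and is zero at the optimum. Each of these cycles costs two iterations. Adding the first $N$ iterations and the final one gives $2^N+N-1$.
\end{IEEEproof}

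\begin{remark}
The example is homogeneous in $\xi_0$, so scaling the state defeats any fixed tolerance. Here $M$ has $N$ zero eigenvalues and $\kappa_N=5$. An exponential dependence on $r$ in Theorem \ref{thm:dual} is therefore unavoidable. If one of the two constraints in \eqref{eq:ex} is softened, $\sD$ has full row rank and the iteration count becomes polynomial.
\end{remark}

\section{CONCLUSION AND FUTURE WORK}
The worst-case iteration count that is computed by enumeration in \cite{aa} admits an a priori bound in terms of the eigenvalues of $AH^{-1}A^T$. For the dual method the bound is polynomial in the horizon for every MPC controller with right invertible constraints. It is linear for stable plants with input bounds and soft state bounds. Outside the right invertible class, exponential growth occurs for a fixed second-order plant. The constants are conservative, so enumeration remains the sharper tool when it is affordable.

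Two questions are left open. For the primal method on unstable plants with two-sided bounds, we do not know whether the dependence on the initial gap is necessary. It also remains to classify the constraints that are not right invertible, in particular simultaneous hard bounds on the inputs and their rates.

\end{document}
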